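# Exact Polynomial Attention Below the Contraction Barrier via Aggregation Across Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Degree-$p$ polynomial attention with head size $h$ can be computed exactly with $O(h^{p+1})$ operations per token. PolySketchFormer avoids this cost by giving up exactness. On long contexts, fast matrix multiplication reduces the exact cost to about $h^{p/2+1}$, and no order of contracting the underlying tensors does better.

We show that this barrier can be broken. For $p=2,4,6$, we compute unmasked or block-causal attention exactly on polynomially long contexts or blocks, with per-token exponents arbitrarily close to $29/16$, $23/8$ and $63/16$, instead of $2$, $3$ and $4$. With the full causal mask, we compute degree-2 attention with $O(nh^{2-\varepsilon})$ operations for all context lengths $n\ge h^2$, where $\varepsilon>0$ is an absolute constant. This is less than the cost of writing down the tensored features, and it covers the PolySketchFormer layer itself. The bounds hold for all inputs and include the backward pass.

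The main ingredient is an identity that lets unrelated tokens share multiplications. It applies to every bilinear map. In particular, Strassen's direct sum conjecture fails by a polynomial factor for copies of almost every tensor.

## 1 INTRODUCTION

Let $\mathbf q_i,\mathbf k_i,\mathbf v_i\in\mathbb R^h$, for $i\in[n]$, be the queries, keys and values of an attention head. For even $p$, polynomial attention outputs

$$\mathbf o_i=\frac{\sum_j \mathrm{mask}(i,j)\,\langle \mathbf q_i,\mathbf k_j\rangle^p\,\mathbf v_j}{\sum_j \mathrm{mask}(i,j)\,\langle \mathbf q_i,\mathbf k_j\rangle^p}.\tag{1}$$

We assume that the denominators are nonzero. As in other kernel-based transformers (Katharopoulos et al., 2020), the keys and values can be summarized in a *state* $\sum_j \mathbf v_j\otimes\mathbf k_j^{\otimes p}$. This gives an algorithm with $O(nh^{p+1})$ operations (Duman Keles et al., 2022; Kacham et al., 2023).

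The dependence on $h$ led Kacham et al. (2023) to PolySketchFormer. They apply the sketches of Ahle et al. (2020) and tensor each sketch with itself to make the weights nonnegative. Their error bound concerns the unnormalized kernel matrix, rather than the output (1). Moreover, the resulting layer is itself exact causal degree-2 attention on the sketched vectors, so it pays for the square of the sketch size. Kannan et al. (2024) take another route and identify a small set of keys containing all large attention weights. We ask how much the *exact* computation costs.

A classical idea gives a first improvement (Paterson & Stockmeyer, 1973; Nüsken & Ziegler, 2004). View the state as an $h^{p/2+1}\times h^{p/2}$ matrix. Building it and querying it are then matrix products. When $n$ is a large polynomial in $h$, a theorem of Lotti & Romani (1983) brings their cost to $h^{p/2+1+\eta}$ per token, for any $\eta>0$. This is the best earlier bound we know.

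There is also a reason to expect it to be optimal. Austrin, Kaski & Kubjas (2019) proved lower bounds for algorithms that contract a tensor network, a class that includes the use of any bilinear matrix multiplication algorithm. Their argument gives $nh^{p/2+1}$ for attention on long contexts (Theorem 2.5). This barrier would remain even if the matrix multiplication exponent $\omega$ were $2$.

We go below it. The table gives the cost per token without a mask on long contexts, omitting factors $h^\eta$ (Theorem 4.1).

| Degree | Explicit features | Best contraction | This work |
|---|---|---|---|
| $p=2$ | $h^3$ | $h^2$ | $h^{29/16}$ |
| $p=4$ | $h^5$ | $h^3$ | $h^{23/8}$ |
| $p=6$ | $h^7$ | $h^4$ | $h^{63/16}$ |

If $\omega=2$, the method saves $1/4$ in the exponent at every even degree. With the causal mask, each state serves only a short block of tokens, which leaves much less room for sharing. We still obtain an exponent below $2$ for $p=2$ (Theorem 4.2).

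The algorithm adds together entries belonging to different tokens and multiplies the sums. We arrange the tokens so that all unwanted cross terms group into matrix products, which we compute quickly and subtract. The main term and the two corrections use three different contraction orders. This is how the algorithm escapes the lower bound.

Multiplying sums and correcting afterwards is the trilinear aggregation of Pan (1978). Indexing overlapping instances by subsets of coordinates is familiar from Coppersmith (1982) and from Alman & Vassilevska Williams (2026), whose work prompted our approach. Recent hyperclique algorithms (Alman et al., 2026; Chan et al., 2026; Fischer, 2026) pass an analogous barrier for a different problem; we do not use their results. Our contribution is an aggregation that works for an arbitrary coefficient tensor and arbitrary, unrelated inputs.

The results are asymptotic bounds on arithmetic operations. The constants and the required context lengths are very large, and we make no claim of practical speed or numerical stability.

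## 2 ATTENTION AS BATCH EVALUATION OF A TRILINEAR FORM

We count gates in arithmetic circuits over $\mathbb R$. Divisions are used only for the normalization in (1). We use the theorem of Baur & Strassen (1983): a function and all its first partial derivatives can be computed with a constant times the cost of the function.

Let $\mathsf{MM}(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Up to constant factors, it is symmetric in its arguments and at least $ab+bc+ac$. Let $\omega(k)$ be the exponent of $\mathsf{MM}(N,\lceil N^k\rceil,N)$. Put $\omega=\omega(1)$ and $\alpha=\sup\{k:\omega(k)=2\}$. These exponents are the same over $\mathbb R$ and $\mathbb C$.

**Fact 2.1.**

1. (Lotti & Romani, 1983) $\omega(k)-k\to1$ as $k\to\infty$. Hence for every $\delta>0$ there is a $k$ such that $\mathsf{MM}(U,U,t)=O(tU^{1+\delta})$ whenever $t\ge U^k$.
2. (OpenAI, 2026a;b) $\omega\le 9/4$ and $\alpha>0.465$.
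3. (Uznański, 2026) For $1/2\le k\le1$, we have $\omega(k)\le 2+(2k-1)^2/(4k)$.

Part 2 is used only to put numbers into a general bound. Part 3 is used only for the full causal mask.

**Definition 2.2** (Batch evaluation)**.** Let $\mathsf E_n(a,b,c)$ be the cost of computing

$$F=\sum_{i=1}^n \mathbf T(\mathbf x_i,\mathbf y_i,\mathbf z_i).$$

The inputs are a tensor $\mathbf T\in\mathbb R^{a\times b\times c}$, viewed as a trilinear form, and vectors $\mathbf x_i\in\mathbb R^a$, $\mathbf y_i\in\mathbb R^b$, $\mathbf z_i\in\mathbb R^c$.

The derivatives of $F$ are the two operations needed for attention:

$$\frac{\partial F}{\partial\mathbf T}=\sum_i\mathbf x_i\otimes\mathbf y_i\otimes\mathbf z_i,\qquad \frac{\partial F}{\partial\mathbf x_i}=\mathbf T(\cdot,\mathbf y_i,\mathbf z_i).\tag{2}$$

Write $p=2r$ and $\hat{\mathbf v}_j=(\mathbf v_j,1)$. The state of a set of tokens is $\mathbf T=\sum_j\hat{\mathbf v}_j\otimes\mathbf k_j^{\otimes r}\otimes\mathbf k_j^{\otimes r}$. To *read* it at a query $\mathbf q$ is to compute $\mathbf T(\cdot,\mathbf q^{\otimes r},\mathbf q^{\otimes r})$. This vector is the contribution of those tokens to the numerator and denominator of (1). Forming an $r$-th tensor power costs $O(h^r)$, so (2) and the Baur–Strassen theorem give the following.

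**Lemma 2.3.** *Building the state of $n$ tokens, or reading a given state at $n$ queries, costs $O(\mathsf E_n(h+1,h^r,h^r)+nh^r)$.*

### 2.1 THE CONTRACTION BARRIER

The multilinear form underlying unmasked attention is

$$\Phi=\sum_{i,j=1}^n\prod_{l=0}^{p}\langle\mathbf q_i^{l},\mathbf k_j^{l}\rangle .$$

Here $\mathbf k_j^0$ plays the role of the value, and the numerators of (1) are the derivatives in $\mathbf q_i^0$. For each $l$, call $(\mathbf q_i^l)_i$ a *query group* and $(\mathbf k_j^l)_j$ a *key group*.

**Definition 2.4** (Contraction scheme)**.** A contraction scheme is a rooted binary tree whose leaves are the $2(p+1)$ groups, with a list of polynomials at each node. A leaf holds linear forms in its group. An inner node holds linear combinations of products $fg$, with $f$ from one child and $g$ from the other. The root holds $\Phi$. The *width* is the length of the longest list.

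**Theorem 2.5.** *Every contraction scheme has width at least $n\cdot\min\{n,h^{p/2+1}\}$.*

The proof in Appendix A applies the socket-width argument of Austrin et al. (2019) to $\Phi$. Our unmasked algorithm also computes $\Phi$ within its stated cost, since (2) allows tensor products of distinct vectors.

## 3 A FAST ALGORITHM FOR BATCH EVALUATION

Fix positive integers $A,D,m$, with $A^m\mid a$ and $D^m\mid b$. Write $a=A^ma'$ and $b=D^mb'$. We index the coordinates as

$$\mathbf x_i[u,u'],\qquad \mathbf y_i[v,v'],\qquad \mathbf z_i[w],$$

where $u\in[A]^m$, $u'\in[a']$, $v\in[D]^m$, $v'\in[b']$ and $w\in[c]$.

**Tiles.** Let $\lambda\ge2$ and $1\le d\le m$. Let $\mathcal K\subseteq[\lambda]^m$ be a code with $B$ words and minimum Hamming distance at least $d$. A word $\kappa$ selects the set of positions $R_\kappa=\{(t,\kappa_t):t\in[m]\}$ in the grid $[m]\times[\lambda]$. Thus $|R_{\kappa'}\setminus R_\kappa|\ge d$ for $\kappa'\ne\kappa$.

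Let $S$ be the set of all ways to write an *$A$-letter* from $[A]$ and a *$D$-letter* from $[D]$ at every position of the grid. For $s\in S$, let $u_\kappa(s)$ and $v_\kappa(s)$ be the $A$-letters and $D$-letters on $R_\kappa$. Let $o_\kappa(s)$ consist of all letters outside $R_\kappa$.

We divide the tokens into *tiles* of size

$$\tau=B(AD)^{(\lambda-1)m},$$

and name the tokens of a tile by the pairs $(\kappa,o)$, where $o$ is an assignment of letters outside $R_\kappa$. With $i=(\kappa,o_\kappa(s))$, define

$$x_\kappa(s)=\mathbf x_i[u_\kappa(s),\cdot],\qquad y_\kappa(s)=\mathbf y_i[v_\kappa(s),\cdot],\qquad z_\kappa(s)=\mathbf z_i .$$

Let $T_\kappa(s)$ be the $a'\times b'\times c$ subtensor of $\mathbf T$ with $u=u_\kappa(s)$ and $v=v_\kappa(s)$. The map $s\mapsto(o_\kappa(s),u_\kappa(s),v_\kappa(s))$ is a bijection, so the tile contributes

$$F_{\rm tile}=\sum_{\kappa\in\mathcal K}\sum_{s\in S}T_\kappa(s)\big(x_\kappa(s),y_\kappa(s),z_\kappa(s)\big).$$

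This arrangement has three properties:

- **(P1)** $T_\kappa$ depends only on letters on $R_\kappa$.
- **(P2)** $y_\kappa$ does not depend on the $A$-letters on $R_\kappa$.
- **(P3)** $x_\kappa$ does not depend on the $D$-letters on $R_\kappa$.

**Aggregation.** Put $X(s)=\sum_\kappa x_\kappa(s)$ and $Y(s)=\sum_\kappa y_\kappa(s)$. Suppressing the argument $s$, we have

$$x_\kappa\otimes y_\kappa=X\otimes Y-\sum_{\kappa'\ne\kappa}x_\kappa\otimes y_{\kappa'}-\sum_{\kappa'\ne\kappa}x_{\kappa'}\otimes Y.$$

Therefore $F_{\rm tile}=F_0-F_1-F_2$, where

$$\begin{aligned}F_0&=\sum_s\sum_\kappa T_\kappa(X,Y,z_\kappa),\\ F_1&=\sum_{\kappa\ne\kappa'}\sum_sT_\kappa(x_\kappa,y_{\kappa'},z_\kappa),\\ F_2&=\sum_{\kappa\ne\kappa'}\sum_sT_\kappa(x_{\kappa'},Y,z_\kappa).\end{aligned}\tag{3}$$

In $F_0$, the products $X\otimes Y$ are shared by all $B$ words. We need only $ab/B$ of them per token.

In $F_1$, neither $T_\kappa$ nor $y_{\kappa'}$ depends on the $A$-letters on $R_{\kappa'}\setminus R_\kappa$. The sum over those letters involves only $x_\kappa$ and $z_\kappa$, so it is a matrix product. Similarly, the sum over the corresponding $D$-letters in $F_2$ is a matrix product between $Y$ and $z_\kappa$.

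The two corrections have different costs, because $Y$ depends on every letter. This puts an extra factor $A^m$ into $F_2$. We compensate by taking $D$ much larger than $A$.

**Theorem 3.1.** *With the parameters above, let $\mu=\max\{a,b,c\}$ and*

$$\Lambda=\max\Big\{\frac{ab}{B},\ \frac{Bac}{A^d},\ \frac{BA^mbc}{D^d}\Big\}.$$

*If $\tau$ divides $n$, then, with an absolute implied constant,*

$$\mathsf E_n(a,b,c)=O\Big(\mathsf{MM}\big(\tau\Lambda,\tau\mu,\tfrac n\tau\big)+\frac{nB}{A^d}\,\mathsf{MM}(a,A^d,c)+\frac{nB}{D^d}\,\mathsf{MM}(A^mb,D^d,c)\Big).\tag{4}$$

The proof is in Appendix B. The first term accounts for the linear maps, which are the same in every tile and can be applied to all tiles together.

Disjoint sets $R_\kappa$ would make $\tau$ exponential in $B$. We allow small overlaps, as in the designs of Nisan & Wigderson (1994), and this keeps $\tau$ polynomial. Choosing $A^m=B^2$ and $D^m=b$ gives our main bound, proved in Appendix C.

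**Theorem 3.2.** *Fix an integer $r\ge1$ for which*

$$g_r:=\min\Big\{\frac\alpha2,\ \frac{1-r(\omega-2)}4\Big\}>0 .$$

*For every $\eta>0$ there is a constant $C$ such that, for all $n\ge h^C$,*

$$\mathsf E_n(h,h^r,h^r)=O\big(nh^{r+1-g_r+\eta}\big).$$

Fact 2.1(2) gives $g_1\ge3/16$, $g_2\ge1/8$ and $g_3\ge1/16$. For $r=1,2$, a saving does not depend on these recent bounds. The earlier estimates $\omega<2.372$ and $\alpha>0.321$ (Vassilevska Williams et al., 2024) give $g_1\ge0.157$ and $g_2\ge0.064$.

## 4 EXACT POLYNOMIAL ATTENTION

A *block-causal* mask divides the context into consecutive blocks of equal length $L$. Each token attends to its own block and all earlier blocks. Taking $L=n$ gives unmasked attention.

**Theorem 4.1.** *Let $p=2r$ with $g_r>0$. For every $\eta>0$ there is a constant $C$ such that block-causal degree-$p$ attention with $L\ge h^C$ can be computed exactly with $O(nh^{r+1-g_r+\eta})$ operations. In particular, for $p\in\{2,4,6\}$ the cost is*

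$$O\big(nh^{\,p/2+1-(8-p)/32+\eta}\big).$$

*Proof.* Build the state of each block, take prefix sums of the states, and read each prefix sum at the queries of its block. Lemma 2.3 and Theorem 3.2, applied with $h+1$ in place of $h$, bound the first and last steps. The prefix sums cost $O(h^{p+1})$ per block, which is negligible for $C\ge p+1$. Normalization costs $O(nh)$. $\square$

For the full causal mask, we use the block decomposition of Kacham et al. (2023), which also underlies the chunked attention of Hua et al. (2022). Pairs within a block are handled directly, at a cost of at least $L$ per token. We must therefore take $L$ polynomially smaller than $h^2$, and Theorem 3.2 no longer applies.

Instead we use Theorem 3.1 with $B=h^\theta$ for a small $\theta$. Aggregation saves $\theta$ in the exponent. The resulting matrix products have shapes within $O(\theta)$ of $k=1/2$, where Fact 2.1(3) charges only $O(\theta^2)$ extra. Appendix D makes this precise.

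**Theorem 4.2.** *For all $n\ge h^2$, causal degree-2 attention can be computed exactly with $O(nh^{2-\varepsilon})$ operations, where $\varepsilon=4\cdot10^{-5}$.*

We note several consequences.

**Training.** Apply the Baur–Strassen theorem to $\sum_i\langle\mathbf g_i,\mathbf o_i\rangle$, where $\mathbf g_i$ is the incoming gradient. It gives the exact gradients in all queries, keys and values within the bounds of Theorems 4.1 and 4.2.

**PolySketchFormer.** At every degree, equation (2) of Kacham et al. (2023) is causal degree-2 attention on the sketches. Suppose that the sketch size and the value dimension are at most $N$, and that $n\ge N^2$. Given the sketches, the layer costs $O(nN^{2-\varepsilon})$. Nonnegative weights therefore do not require paying for the square of the sketch size.

**Moments and multipoint evaluation.** For $n\ge h^C$, the third moment tensor of $n$ vectors in $\mathbb R^h$ can be computed with $O(nh^{29/16+\eta})$ operations. So can the values of an arbitrary cubic form at $n$ points. Both statements follow from (2) and Theorem 3.2.

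**Direct sums.** Strassen (1973) conjectured that tensor rank $R$ is additive over direct sums, and Shitov (2019) found a counterexample. Strassen (1988) showed that large Kronecker powers of a generic tensor have polynomially smaller rank per factor. Theorem 3.2 gives a polynomial saving for independent copies.

**Corollary 4.3.** *For every $\eta>0$ there is a constant $C$ such that every $h\times h\times h$ tensor $\mathbf T$ and every $n\ge h^C$ satisfy*

$$R(\mathbf T^{\oplus n})=O(nh^{29/16+\eta}).$$

*Consequently, for almost every $\mathbf T$,*

$$R(\mathbf T^{\oplus n})=O(h^{-3/16+\eta})\cdot nR(\mathbf T).$$

*Proof.* Fix $\mathbf T$ in the circuit for the second map in (2). The resulting circuit computes the bilinear map $\mathbf T^{\oplus n}$. The rank of a bilinear map is at most twice the number of multiplications in a circuit for it (Strassen, 1973). Finally, tensors of rank at most $\rho$ are described by $3h\rho$ parameters, so almost every $\mathbf T$ has rank at least $h^2/3$. $\square$

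## 5 CONCLUSIONS AND DIRECTIONS FOR FUTURE WORK

Tokens that use the same state can share a polynomial fraction of their work, even when their vectors are unrelated. This makes exact polynomial attention cheaper than every contraction scheme at degrees $2$, $4$ and $6$.

Three questions remain open. (i) For $p\ge8$, our method needs $\omega<2+2/p$. Can the saving be obtained at every degree without this condition? (ii) Under the full causal mask, we obtain a saving only for $p=2$, and it is small. Shorter tiles would increase it. (iii) Our exponents remain above $(p+1)/2$, and we do not know whether the leading coefficient $1/2$ of $p$ can be reduced.

## A PROOF OF THEOREM 2.5

Consider a node other than the root. We can write $\Phi=\sum_f f\,g_f$, where $f$ ranges over its list and each $g_f$ involves only groups outside its subtree. Hence the length of the list is at least the rank of the coefficient matrix of $\Phi$ across this partition of the groups.

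Suppress the root, so that all inner vertices have degree three. Each edge now gives one of these partitions.

Suppose that some edge has query groups on both sides and key groups on both sides. Set all but the first coordinate of every vector to zero. Then $\Phi$ is a sum of $n^2$ monomials, and the factor on either side determines $(i,j)$. The rank across this edge is at least $n^2$.

Otherwise, the minimal subtree joining the query groups shares no edge with the minimal subtree joining the key groups. They share no vertex either, since a shared inner vertex would have degree at least four. Follow the path from the key subtree to the query subtree. At the vertex where it arrives, the other two edges split the $p+1$ query groups into two nonempty sets. One of these edges therefore cuts off a set $\Sigma$ of query groups, and no key group, with $p/2+1\le|\Sigma|\le p$.

The coefficient in $\Phi$ of the monomial $\prod_{l\in\Sigma}\mathbf q_i^l[t_l]$ is

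$$\sum_j\prod_{l\in\Sigma}\mathbf k_j^l[t_l]\prod_{l\notin\Sigma}\langle\mathbf q_i^l,\mathbf k_j^l\rangle .$$

This polynomial is nonzero. Each of its monomials determines $(t_l)_{l\in\Sigma}$, and also determines $i$ because some $l$ lies outside $\Sigma$. These $nh^{|\Sigma|}$ polynomials are thus linearly independent. $\square$

## B PROOF OF THEOREM 3.1

We write each of $F_0,F_1,F_2$ as an inner product of two vectors of length at most $\tau\Lambda$. The first vector consists of bilinear forms in two of the input families. The second is a linear function of the third family. Its matrix will be the same in every tile, and each matrix entry will be zero or an entry of $\mathbf T$. Such a matrix needs no gates to construct.

We use the identity $|S|=\tau(AD)^m/B$.

**The term $F_0$.** The first vector has entries $X(s)[u']\,Y(s)[v']$. Its length is $|S|a'b'=\tau ab/B$. The matching entry of the second vector is

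$$\sum_\kappa\sum_w\mathbf T\big[(u_\kappa(s),u'),(v_\kappa(s),v'),w\big]\,z_\kappa(s)[w].$$

Different pairs $(\kappa,w)$ give different input variables, so the matrix has the required form.

**The term $F_1$.** For each ordered pair $\kappa\ne\kappa'$, choose a set $J\subseteq R_{\kappa'}\setminus R_\kappa$ of size $d$. Write $s=(u,v,e,\rho)$, where $u,v$ are the letters on $R_\kappa$, the string $e$ consists of the $A$-letters on $J$, and $\rho$ consists of all remaining letters. The token used by $x_\kappa$ and $z_\kappa$ is then $(\kappa,e,\rho)$. Define

$$G_{\kappa,\kappa',\rho}[(u,u'),w]=\sum_{e\in[A]^J}\mathbf x_{(\kappa,e,\rho)}[u,u']\;\mathbf z_{(\kappa,e,\rho)}[w].$$

This is the product of an $a\times A^d$ matrix and an $A^d\times c$ matrix. By (P1) and (P2), neither $T_\kappa$ nor $y_{\kappa'}$ depends on $e$. Hence

$$F_1=\sum_{\kappa\ne\kappa'}\ \sum_{\rho,u,u',w}G_{\kappa,\kappa',\rho}[(u,u'),w]\Big(\sum_{v,v'}\mathbf T[(u,u'),(v,v'),w]\;y_{\kappa'}(u,v,\rho)[v']\Big).$$

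The variable $y_{\kappa'}(s)[v']$ determines every $D$-letter of $s$: its token determines those outside $R_{\kappa'}$, and its coordinate determines those on $R_{\kappa'}$. Different pairs $(v,v')$ in the parentheses therefore give different variables, as required.

There are $|S|/((AD)^mA^d)=\tau/(BA^d)$ choices of $\rho$. A tile thus needs at most $\tau B/A^d$ matrices $G$, with at most $\tau Bac/A^d$ entries in total.

**The term $F_2$.** With the same set $J$, write $s=(u,v,f,\rho)$, where $f$ consists of the $D$-letters on $J$ and $\rho$ again denotes the remaining letters. Define

$$H_{\kappa,\kappa',\rho}[(u,v,v'),w]=\sum_{f\in[D]^J}Y(u,v,f,\rho)[v']\;\mathbf z_{(\kappa,f,\rho)}[w].$$

This is the product of an $A^mb\times D^d$ matrix and a $D^d\times c$ matrix. By (P1) and (P3), neither $T_\kappa$ nor $x_{\kappa'}$ depends on $f$. Hence

$$F_2=\sum_{\kappa\ne\kappa'}\ \sum_{\rho,u,v,v',w}H_{\kappa,\kappa',\rho}[(u,v,v'),w]\Big(\sum_{u'}\mathbf T[(u,u'),(v,v'),w]\;x_{\kappa'}(u,v,\rho)[u']\Big).$$

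Different $u'$ give different variables. A tile needs at most $\tau B/D^d$ matrices $H$, with at most $\tau BA^mbc/D^d$ entries in total.

**Total cost.** The arrays $X$ and $Y$ have at most $|S|a'b'\le\tau\Lambda$ entries each. They are obtained from the tile's inputs by fixed $0/1$ matrices. Together with the three linear functions above, this gives five matrices, each of size at most $\tau\Lambda\times\tau\mu$.

Place the inputs of the $n/\tau$ tiles in separate columns. Applying all five matrices then costs $O(\mathsf{MM}(\tau\Lambda,\tau\mu,n/\tau))$. Computing the matrices $G$ and $H$ in all tiles gives the other two terms of (4). The products in $F_0$, the inner products and the final sum cost $O(n\Lambda)$, which the first term absorbs. $\square$

## C PROOF OF THEOREM 3.2

**Parameters.** Choose an integer $\ell\ge2$ such that $\delta=1/\ell$ satisfies $(r+2)\delta\le\eta$. Choose a rational $\gamma$ with $0<\gamma<g_r$ and $\gamma\ge g_r-\delta$. Then

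$$2\gamma<\alpha,\qquad 4\gamma\le1-r(\omega-2)\le1.\tag{5}$$

Let $M$ be a positive integer with $\gamma M$ integral. Padding with zeros increases $h$ by at most a constant factor, so we may assume that $h=2^{Mm}$ with $\ell\mid m$. Set

$$A=2^{2\gamma M},\qquad D=2^{rM},\qquad B=h^\gamma,\qquad d=(1-\delta)m,\qquad\lambda=2^{\ell(\gamma M+1)}.$$

Then $A^m=h^{2\gamma}$ divides $a=h$, and $D^m=h^r=b=c$.

A word at distance less than $d$ from a given word agrees with it in at least $\delta m$ places. There are at most $2^m\lambda^{(1-\delta)m}$ such words. Greedy selection therefore gives a code of distance at least $d$ and size at least $(\lambda^\delta/2)^m=B$. We keep $B$ of its words. The tile size is

$$\tau=h^{\gamma+(\lambda-1)(2\gamma+r)},$$

a fixed power of $h$. For $n\ge\tau$, padding $n$ to a multiple of $\tau$ at most doubles it.

**The first term of (4).** The three quantities defining $\Lambda$ have exponents

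$$r+1-\gamma,\qquad r+1-\gamma+2\gamma\delta,\qquad r+3\gamma+r\delta.$$

By (5), we have $\mu=h^r\le\Lambda\le h^{r+1-\gamma+r\delta}$. Write $U=\tau\Lambda=h^{C_0}$, and apply Fact 2.1(1) with accuracy $\delta/C_0$. There is a constant $k$ such that, whenever $n\ge\tau U^k$,

$$\mathsf{MM}(U,U,n/\tau)=O(n\Lambda h^\delta)=O\big(nh^{r+1-\gamma+(r+1)\delta}\big).$$

The threshold $\tau U^k$ is a fixed power of $h$, and it determines $C$.

**The second term.** Since $A^d\le h^{2\gamma}$ and $2\gamma<\alpha$, splitting the columns gives

$$\mathsf{MM}(h,A^d,h^r)\le h^{r-1}\,\mathsf{MM}(h,h^{2\gamma},h)=O(h^{r+1+\delta}).$$

Also $B/A^d=h^{-\gamma+2\gamma\delta}$. The second term is therefore $O(nh^{r+1-\gamma+2\delta})$.

**The third term.** Splitting the rows gives

$$\mathsf{MM}(h^{r+2\gamma},D^d,h^r)\le h^{2\gamma}\,\mathsf{MM}(h^r,h^r,h^r)=O(h^{2\gamma+r\omega+\delta}).$$

Also $B/D^d=h^{\gamma-r+r\delta}$. By (5), the exponent of the third term per token is at most

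$$3\gamma+r(\omega-1)+(r+1)\delta\le r+1-\gamma+(r+1)\delta .$$

All three terms are thus $O(nh^{r+1-g_r+(r+2)\delta})$, which proves the theorem. $\square$

## D PROOF OF THEOREM 4.2

We use Fact 2.1(3) in the following form. For constants $\sigma,\iota>0$ with $\sigma/2\le\iota\le\sigma$,

$$\mathsf{MM}(h^\sigma,h^\iota,h^\sigma)\le h^{\,2\sigma+(2\iota-\sigma)^2/(4\iota)+o(1)}.\tag{6}$$

In particular, $\mathsf{MM}(h,t,h)\le h^{2+o(1)}$ for $t\le\sqrt h$.

Let $\theta=10^{-4}$. Pad the queries, keys and augmented values $\hat{\mathbf v}_i$ to a common dimension, still called $h$, such that $B:=h^\theta=2^j$ for an integer $j\ge1$. Divide the context into blocks of length $L=h^2/B$, padding the last block. Both paddings cost at most a constant factor, since originally $n\ge h^2$.

**Pairs within a block.** Let $\mathbf Q,\mathbf K,\hat{\mathbf V}$ be the $L\times h$ matrices of a block. Compute $\mathbf Q\mathbf K^{\mathsf T}$, square its entries, keep the lower triangle, and multiply by $\hat{\mathbf V}$. By (6) with $(\sigma,\iota)=(2-\theta,1)$, the cost is

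$$O(\mathsf{MM}(L,h,L))\le L\,h^{2-\theta+\theta^2/4+o(1)}.$$

**Pairs in different blocks.** Build the state of each block and take prefix sums. At the queries of each block, read the sum of the states of all strictly earlier blocks. The prefix sums cost $O(h^3)=O(Lh^{1+\theta})$ per block. By Lemma 2.3, it remains to bound $\mathsf E_L(h,h,h)$.

Apply Theorem 3.1 with

$$m=8j,\qquad d=2j,\qquad\lambda=2,\qquad A=2,\qquad D=32.$$

A binary Hamming ball of radius $m/4$ has at most $2^{H_2(1/4)m}\le2^{7m/8}$ words, where $H_2$ is the binary entropy. Greedy selection thus gives a code of distance at least $d$ with $2^{m/8}=B$ words. The remaining parameters are

$$A^m=B^8,\quad A^d=B^2,\quad D^m=B^{40},\quad D^d=B^{10},\quad \tau=B^{49},\quad\Lambda=h^2/B.$$

All divisibility conditions hold because $h=B^{10^4}$.

The second and third terms of (4) are at most

$$\frac LB\,\mathsf{MM}(h,B^2,h)+\frac{L}{B^9}\,B^8\,\mathsf{MM}(h,B^{10},h)\le L\,h^{2-\theta+o(1)}.$$

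The first term satisfies

$$\mathsf{MM}(h^2B^{48},\,hB^{49},\,h^2B^{-50})\le B^{98}\,\mathsf{MM}(h^2B^{-50},\,hB^{49},\,h^2B^{-50}).$$

Apply (6) with $\sigma=2-50\theta$ and $\iota=1+49\theta$. Then $2\iota-\sigma=148\theta$, so this term is at most

$$h^{98\theta+2(2-50\theta)+(148\theta)^2/4+o(1)}=L\,h^{2-\theta+5476\theta^2+o(1)}.$$

Adding the two kinds of contributions and normalizing costs $O(h)$ per token. Summing over the $n/L$ blocks gives $nh^{2-\theta+5476\theta^2+o(1)}$ operations. Finally,

$$\theta-5476\theta^2=4.524\cdot10^{-5}>4\cdot10^{-5}.\qquad\square$$
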